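\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}

\title{Complete Safe Screening for Unbalanced Optimal Transport:\\
Separable Convex Penalties in Near-Cubic Time\\ with a Scalar Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe Screening removes entries of an Unbalanced Optimal Transport (UOT) plan that are certain to vanish. Ball and ellipse tests need a curved dual, and the time they take to finish depends on numerical margins. This paper removes both dependencies. For $N$ support points and arbitrary separable closed convex marginal penalties, we deterministically compute an exact optimal plan, and the exact set of entries that vanish in every optimal plan, in $O(N^3\log N)$ operations. We assume that both optima are attained with no duality gap, and that an oracle evaluates the conjugate subdifferentials and solves $k$-term equations in one unknown built from them at cost $O(k)$. This oracle is rational arithmetic for the $\ell_2$ and TV penalties. For the KL penalty with a given Gibbs kernel, it also needs a square root. The bound equals Orlin's classical bound for balanced transport. As a special case, a linear Fisher market with $N$ buyers and goods is solved in strongly polynomial time $O(N^3\log N)$, which improves the $O(N^4\log N)$ bounds of Orlin and V\'egh.
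\end{abstract}

\section{INTRODUCTION}

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other. {\it Unbalanced optimal transport} (UOT) replaces the marginal constraints by penalties, so that mass may be created or destroyed \cite{LMS,CPSV}. With the KL penalty it defines the Hellinger--Kantorovich distance, and with the $\ell_2$ penalty it is a non-negative Lasso \cite{Chapel}.

A plan between $n$ sources and $m$ targets has $nm$ entries, but an optimal plan needs fewer than $N=n+m$ of them. To exploit this, Su, Fang and Kasai \cite{SFK} brought {\it Safe Screening} \cite{EVR,FGS} to UOT. Their tests enclose the dual optimum in a region whose size is set by the duality gap and the dual curvature. Each penalty needs its own curvature analysis, and the TV penalty has no curvature at all. Moreover, an entry is removed only when the region is small compared with its dual slack, so the finishing time depends on the data \cite{NFS}. A vanishing entry with zero slack is never removed. We ask whether screening can be {\it completed}, for every separable convex penalty, at a cost that depends on $N$ alone and is comparable to that of balanced OT.

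For balanced OT, Orlin's algorithm \cite{Orlin93} uses $O(N\log N)$ shortest-path computations, hence $O(N^3\log N)$ operations. Nonlinear penalties have cost a further factor of $N$. The linear Fisher market, which is a UOT problem with one hard and one KL-type marginal \cite{Shmyrev}, was solved in $O(N^4\log N)$ operations by Orlin \cite{Orlin10}. The closest work to ours is V\'egh's framework for separable convex flows \cite{Vegh}, which relies on two problem-specific oracles. With $N$ nonlinear terms, it uses $O(N\log N)$ phases of $O(N)$ shortest paths each, and it recovers the same bound for Fisher markets.

Other lines of work give different guarantees. Almost-linear convex flow algorithms \cite{Chen} are faster, but they return approximations at a cost that depends on the numerical range. Strongly polynomial quadratic minimization has been extended to matrices with small entries \cite{Cui}. For UOT itself, recent work gives a priori support restrictions \cite{ARSS} and a network simplex method with worst-case bounds for quadratic penalties \cite{ACR}.

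This paper removes the extra factor of $N$. {\bf Table~\ref{tab:1}} compares the results. Throughout, we assume attained strong duality and the scalar oracle of {\bf Section~\ref{sec:dual}}. Our contributions are as follows:
\begin{itemize}
\item We construct a safe region for the marginals that uses no curvature ({\bf Section~\ref{sec:region}}). A part of the problem contributes to its radius only in proportion to its own imbalance.
\item We bound the number of shortest paths in a phase by this radius ({\bf Section~\ref{sec:reb}}), and we skip empty scales by solving scalar equations ({\bf Section~\ref{sec:jump}}).
\item We obtain an exact plan and complete screening in $O(N^3\log N)$ operations, with no assumption of smoothness, strict convexity or uniqueness ({\bf Section~\ref{sec:alg}}).
\item We implement the oracle for the $\ell_2$, TV and KL penalties and for Fisher markets ({\bf Section~\ref{sec:app}}). To our knowledge, this is the first improvement in the exponent of the strongly polynomial bound of \cite{Orlin10}.
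\end{itemize}

The outer scheme is inherited. Scaling with contraction of heavy arcs is due to Orlin \cite{Orlin93}, scaling for convex costs to \cite{Minoux,HS}, and jumps between scales in the nonlinear setting to \cite{Orlin10,Vegh}. The main new ingredient is the accounting in {\bf Theorems~\ref{thm:region}} and {\bf \ref{thm:reb}}.

\begin{table}[t]
\centering
\caption{Guarantees for dense problems with $N$ support points. Orlin's Fisher market algorithm \cite{Orlin10} is listed as a transport method.}
\label{tab:1}
\begin{tabular}{llll}
\toprule
Method & Penalty & Output & Operations\\
\midrule
Ball and ellipse tests \cite{SFK} & $\ell_2$, KL & partial screening & data dependent\\
Orlin \cite{Orlin93} & hard constraints & exact plan & $O(N^3\log N)$\\
Orlin \cite{Orlin10} & Fisher market & exact plan & $O(N^4\log N)$\\
V\'egh \cite{Vegh} & convex, two oracles & exact plan & $O(N^4\log N)$ + oracles\\
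\midrule
{\bf Theorem~\ref{thm:main}} & convex, scalar oracle & exact plan, all zeros & $O(N^3\log N)$\\
\bottomrule
\end{tabular}
\end{table}

\section{PRELIMINARIES}

We write $x^+=\max(x,0)$, and $\dist(x,I)$ for the distance from $x$ to an interval $I$. For a convex function $h$, we write $h^*$ for its conjugate and $\partial h$ for its subdifferential. Sums of sets are Minkowski sums. An {\it operation} is an addition, subtraction, multiplication, division or comparison of real numbers.

\subsection{Optimal Transport and Unbalanced Optimal Transport}

Let $C\in\R^{n\times m}$ be a cost matrix and $\lambda>0$. Give each row $u$ and each column $v$ a closed proper convex penalty on $\R$. The UOT problem is
\begin{equation}\label{eq:uot}
\min_{T\ge0}\ \lambda\langle C,T\rangle+\sum_u\phi_u\Big(\sum_vT_{uv}\Big)+\sum_v\phi_v\Big(\sum_uT_{uv}\Big).
\end{equation}
Balanced OT is the case in which each penalty is the indicator of a point.

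We work with a more general form. Take a directed graph with $N\ge2$ nodes and $M\le N^2$ arcs, real arc costs $c_e$, and closed proper convex functions $h_v$. For a flow $t\ge0$, let $z_v(t)$ be the outflow minus the inflow at $v$. The problem is
\begin{equation}\label{eq:primal}
\min_{t\ge0}\ P(t):=\sum_ec_et_e+\sum_vh_v(z_v(t)).
\end{equation}
To obtain Eq.~\eqref{eq:uot}, direct an arc of cost $\lambda C_{uv}$ from each row to each column. Then set $h_u(z)=\phi_u(z)$ for rows and $h_v(z)=\phi_v(-z)$ for columns. Forbidden entries are missing arcs.

\subsection{Duality and the Scalar Oracle}\label{sec:dual}

The dual of Eq.~\eqref{eq:primal} is
\begin{equation}\label{eq:dual}
\max_\theta\ D(\theta):=-\sum_vh_v^*(\theta_v)\quad\text{subject to}\quad c_e+\theta_u-\theta_v\ge0\ \text{ for all }e=(u,v).
\end{equation}
An arc is {\it tight} if its constraint holds with equality. We regard $\theta_v$ as a price and call $S_v:=\partial h_v^*$ the {\it supply curve} of $v$.

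\medskip\noindent{\bf Assumption A.} There are $\hat t\ge0$ and a feasible $\hat\theta$ with $P(\hat t)=D(\hat\theta)$.

\begin{lem}[Primal-Dual Relationship]\label{lem:kkt}
Under Assumption A, a flow $t\ge0$ and a feasible $\theta$ are both optimal if and only if $t$ uses only tight arcs and $z_v(t)\in S_v(\theta_v)$ for every $v$.
\end{lem}

\begin{definition}[Scalar Oracle]\label{def:oracle}
The endpoints of each $\dom h_v$ are given. For a node $v$ and a number $x$, the oracle returns the interval $S_v(x)$ at unit cost. For a node set $B$, offsets $d_v$ and a number $\zeta$, it returns at cost $O(|B|)$ the possibly empty interval of all $x\in\R$ with
\begin{equation}\label{eq:scalar}
\zeta\in S_B(x):=\sum_{v\in B}S_v(x+d_v).
\end{equation}
\end{definition}

Some root-finding primitive is unavoidable. Already a $1\times1$ instance requires solving a scalar equation, and its solution may be irrational.

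\section{UOT SAFE SCREENING}

We first group the nodes into blocks whose optimal price differences are known. We then construct a safe region, derive a rule that merges blocks, and show how to shrink the region cheaply. Assumption A is in force throughout. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Blocks and Their Supply Curves}

We maintain a partition of the nodes into {\it blocks}. Each block $B$ has a root, and each $v\in B$ has an offset $d_v$, which is zero at the root. The partition is {\it valid} if every dual optimum satisfies $\hat\theta_v=\hat\theta_B+d_v$, where $\hat\theta_B$ is the price at the root. The partition into singletons is valid.

Set $\tilde c_e=c_e+d_u-d_v$ for $e=(u,v)$. The {\it block graph} has one vertex per block. It keeps the arcs between different blocks, with costs $\tilde c_e$. For a flow on this graph, $z_B$ denotes the net outflow of $B$.

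\begin{lem}[Block Supply]\label{lem:sum}
Suppose that $S_B(x)\ne\emptyset$ for some $x$, as holds for every block of a valid partition. Then $S_B=\partial G_B$, where $G_B(x)=\sum_{v\in B}h_v^*(x+d_v)$. The domain and the range of $S_B$ are intervals. The endpoints of the range are the sums of the corresponding endpoints of the sets $\dom h_v$.
\end{lem}

Let $\pi_B(\zeta)$ be the solution of Eq.~\eqref{eq:scalar} nearest to $0$. If $\zeta$ lies above or below the range of $S_B$, set $\pi_B(\zeta)=\Omega$ or $-\Omega$, respectively. Here $\Omega$ is a formal infinite number: prices have the form $x+k\Omega$ with $k\in\Z$, and they are compared first by $k$ and then by $x$. The function $\pi_B$ is nondecreasing.

\begin{definition}[Balanced State]
Let $\Delta>0$. A flow $t\ge0$ and prices $\theta$ on the block graph form a {\it $\Delta$-balanced state} if:
\begin{enumerate}
\item every $t_e$ is an integer multiple of $\Delta$;
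\item $\tilde c_e+\theta_B-\theta_{B'}\ge0$ for every arc $e$ from $B$ to $B'$, with equality if $t_e>0$;
\item $\pi_B(z_B-\Delta/2)\le\theta_B\le\pi_B(z_B+\Delta/2)$ for every block $B$.
\end{enumerate}
\end{definition}

\subsection{Safe Region Construction}\label{sec:region}

For the analysis, fix a dual optimum $\hat\theta$. Let $I_B=S_B(\hat\theta_B)$. This is a nonempty closed interval, and its endpoints $\ell_B\le r_B$ may be infinite. It contains the net outflow of $B$ under every optimal flow, and it does not change during the lifetime of $B$.

For a $\Delta$-balanced state, put $\omega(x)=|x|$ if $|x|\le\Delta/2$ and $\omega(x)=0$ otherwise. The {\it radius} of the state is
\begin{equation}\label{eq:W}
W=W^\ell+W^r,\qquad W^\ell=\sum_B\omega(z_B-\ell_B),\qquad W^r=\sum_B\omega(z_B-r_B).
\end{equation}
The algorithm never needs to compute it.

\begin{thm}[Safe Region without Curvature]\label{thm:region}
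Every $\Delta$-balanced state on a valid partition satisfies
\begin{align}
\sum_B(z_B-r_B)^+&\le W^r,&\sum_{B:\,\theta_B>\hat\theta_B}(r_B-z_B)^+&\le W^r,\label{eq:r}\\
\sum_B(\ell_B-z_B)^+&\le W^\ell,&\sum_{B:\,\theta_B<\hat\theta_B}(z_B-\ell_B)^+&\le W^\ell.\label{eq:l}
\end{align}
In particular, $\sum_B\dist(z_B,I_B)\le W\le N\Delta$. An endpoint $y\in\{\ell_B,r_B\}$ contributes at most $\min(|y|,\Delta/2)$ to $W$, and it contributes only if $|y|\le|z_B|+\Delta/2$.
\end{thm}

The last sentence is the source of the speed-up. An endpoint is negligible while $\Delta\gg|y|$. The algorithm will keep $|z_B|\le N^{O(1)}\Delta$, so the endpoint contributes nothing once $\Delta$ is polynomially smaller than $|y|$. Each endpoint therefore matters during only $O(\log N)$ scales.

The next rule adapts the heavy-arc principle of \cite{Orlin93,Vegh}.

\begin{thm}[Safe Merging and Screening]\label{thm:merge}
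In a $\Delta$-balanced state on a valid partition, every arc with $t_e>N\Delta/2$ is tight at every dual optimum. Merging its two blocks, with offsets that make it tight, keeps the partition valid.

For any valid partition, an arc vanishes in every optimal flow if it lies inside a block and has $\tilde c_e>0$, or if a parallel arc of the block graph is strictly cheaper.
\end{thm}

After a merge we discard the flow on arcs that have become internal.

\subsection{Rebalancing}\label{sec:reb}

The procedure $\operatorname{Rebalance}(\Delta)$ starts from a flow with entries in $\Delta\Z$ and net outflows $z^\circ_B$. Its residual graph contains each arc $e$ with cost $\tilde c_e$ and infinite capacity, and the reverse arc with cost $-\tilde c_e$ and capacity $t_e/\Delta$. Add a source and a sink. For each block $B$ and $j=1,2,\dots$, add two arcs of capacity one:
\[
\text{source}\to B\ \text{ of cost }\pi_B\big(z^\circ_B+(j-\tfrac12)\Delta\big),\qquad
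B\to\text{sink}\ \text{ of cost }-\pi_B\big(z^\circ_B-(j-\tfrac12)\Delta\big).
\]
Run the successive shortest path method \cite{AMO}, one unit at a time, as long as the shortest source--sink path has negative cost. Each unit moves $\Delta$ mass. Parallel unit arcs are used in the order of $j$, so they are generated only when needed. Finally, set
\begin{equation}\label{eq:prices}
\theta_{B'}=\min_B\big\{\pi_B(z_B+\Delta/2)+\delta_t(B,B')\big\},
\end{equation}
where $z$ is the new outflow and $\delta_t$ is the distance in the residual graph of the new flow $t$.

\begin{thm}[Cost of Rebalancing]\label{thm:reb}
Let $(t^\circ,\theta^\circ)$ be a balanced state at any scale on a valid partition, with radius $W^\circ$. Apply zero or more merges allowed by {\bf Theorem~\ref{thm:merge}}, and suppose that the remaining flow has entries in $\Delta\Z$. Then $\operatorname{Rebalance}(\Delta)$ stops at a $\Delta$-balanced state. If $W$ is the radius of that state, the number of augmentations is at most
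\begin{equation}\label{eq:count}
(4W^\circ+2W)/\Delta.
\end{equation}
\end{thm}

\subsection{Scale Jump}\label{sec:jump}

When no flow remains between blocks, the next relevant scale can be arbitrarily far below the current one. We locate it by examining pairs of blocks.

Let $\delta(B,B')$ be the distance in the block graph. For $B\neq B'$ at finite distance, call $\zeta>0$ {\it profitable} if
\[
\pi_B(\zeta)+\delta(B,B')<\pi_{B'}(-\zeta).
\]
Let $\rho_{BB'}$ be the supremum of the profitable values, or $0$ if there are none. Define
\begin{equation}\label{eq:rho}
\rho_0=\max_B\dist(0,\operatorname{range}S_B),\qquad \rho=\max\Big(\rho_0,\ \max_{B,B'}\rho_{BB'}\Big).
\end{equation}

\begin{thm}[Scale Jump]\label{thm:jump}
For a valid partition, let $E=\max_B\dist(0,I_B)$.
\begin{enumerate}
\item For every $\Delta>2\rho$, the zero flow with suitable prices is $\Delta$-balanced. Moreover, $\rho\le E\le2N\rho$.
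\item Given all distances $\delta$, the number $\rho$ can be computed in $O(N^2)$ operations.
\item Given only feasible prices, $\rho$ can be computed exactly in $O((M+N\log N)\log N)$ expected operations.
\end{enumerate}
\end{thm}

\subsection{Optimization Algorithm and Computational Cost Analysis}\label{sec:alg}

\begin{algorithm}[t]
\caption{UOT with Complete Safe Screening}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with singleton blocks, $t=0$, $\Delta=\infty$, and feasible prices from Bellman--Ford.
\LOOP
\IF{$t=0$ on the block graph}
\STATE Compute $\rho$, or reuse it if the blocks are unchanged. \hfill Eq.~\eqref{eq:rho}
\STATE If $\rho=0$, leave the loop. Otherwise set $\Delta\leftarrow\min(\Delta/2,\rho)$.
\ELSE
\STATE $\Delta\leftarrow\Delta/2$
\ENDIF
\STATE $\operatorname{Rebalance}(\Delta)$
\STATE Merge blocks along all arcs with $t_e>N\Delta/2$. \hfill {\bf Theorem~\ref{thm:merge}}
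\ENDLOOP
\STATE Find feasible real prices with $0\in S_B(\theta_B)$ for all $B$, and set $\theta_v=\theta_B+d_v$.
\STATE In the original graph, find a flow on tight arcs with $z_v\in S_v(\theta_v)$ for all $v$.
\STATE Return this flow and $\theta$, and screen every arc that no such flow uses.
\end{algorithmic}
\end{algorithm}

{\bf Algorithm~\ref{alg:main}} combines these steps. A pass through the loop that calls $\operatorname{Rebalance}$ is a {\it phase}.

\begin{thm}[Complete Safe Screening]\label{thm:main}
Suppose that Eq.~\eqref{eq:primal} satisfies Assumption A and that the scalar oracle is available. {\bf Algorithm~\ref{alg:main}} returns exact primal and dual optima, and the exact set of arcs that vanish in every optimal flow. It performs $O(N\log N)$ phases and $O(N\log N)$ augmentations in total. Including oracle costs, it uses
\[
O(N^3+NM\log N)
\]
operations deterministically. With the randomized jump, it is always correct and uses
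\[
O\big(N\log N\,(M+N\log N)\big)
\]
operations in expectation.
\end{thm}

The second bound is the one Orlin \cite{Orlin93} obtained, deterministically, for fixed supplies.

\section{APPLICATIONS}\label{sec:app}

{\bf Table~\ref{tab:2}} lists the supply curves of the usual penalties. Outside the oracle, the algorithm only adds, subtracts and compares costs and prices. We may therefore store their exponentials instead. For the KL penalty, Eq.~\eqref{eq:scalar} then reads
\begin{equation}\label{eq:kl}
A\xi-A'/\xi=\zeta,\qquad \xi=e^x,\quad A=\sum_{\text{rows }u\in B}a_ue^{d_u},\quad A'=\sum_{\text{columns }v\in B}b_ve^{-d_v}.
\end{equation}

\begin{table}[t]
\centering
\caption{Supply curves for row masses $a_u$ and column masses $b_v$. Here $y=a_u$ for a row and $y=-b_v$ for a column. The TV curve is empty for $|x|>1$.}
\label{tab:2}
\begin{tabular}{lll}
\toprule
Penalty & Supply curve $S(x)$ & Eq.~\eqref{eq:scalar}\\
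\midrule
Hard constraint & $\{y\}$ & comparison\\
$\ell_2$: $\frac12(z-y)^2$ & $y+x$ & linear\\
TV: $|z-y|$ & $(-\infty,y]$ at $-1$; $\{y\}$ on $(-1,1)$; $[y,\infty)$ at $1$ & comparisons\\
KL & $a_ue^{x}$ for rows; $-b_ve^{-x}$ for columns & quadratic in $e^x$\\
\bottomrule
\end{tabular}
\end{table}

\begin{cor}[$\ell_2$, TV and KL Penalties]\label{cor:uot}
Let the costs be non-negative, the masses positive, and $N=n+m$. An exact optimal plan of Eq.~\eqref{eq:uot} and its complete screening can be computed deterministically in $O(N^3\log N)$ operations in the following cases.
\begin{enumerate}
\item The penalty is $\ell_2$ or TV. On rational input all numbers have polynomial size, so the algorithm is strongly polynomial.
\item The penalty is KL, the Gibbs kernel $e^{-\lambda C_{uv}}$ is given, and a square root counts as one operation. Zero kernel entries are allowed.
\end{enumerate}
\end{cor}

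The second case covers the Hellinger--Kantorovich and Gaussian Hellinger--Kantorovich problems between finitely supported measures \cite{LMS}.

A {\it linear Fisher market} has buyers with budgets $a_u>0$, one unit of each divisible good, and utilities $U_{uv}\ge0$. Every buyer and every good is assumed to have some positive utility entry. In an equilibrium, all goods are sold, and each buyer spends the whole budget on goods of maximum utility per unit of money.

\begin{cor}[Fisher Markets]\label{cor:fisher}
Consider a linear Fisher market with $N$ buyers and goods in total and $M$ positive utilities. An exact equilibrium can be computed by a deterministic strongly polynomial algorithm in $O(N^3+NM\log N)$ operations, or in $O(N\log N\,(M+N\log N))$ expected operations.
\end{cor}

The bound in \cite{Vegh} is $O(N^4+N^2(M+N\log N)\log N)$. The deterministic bound above is smaller by a factor of $N$ at every density.

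\section{CONCLUSION}

Given attained strong duality and a scalar oracle, Safe Screening for UOT can be completed for every separable convex penalty within the classical operation bound for balanced transport. Monotonicity of the supply curves takes the place of dual curvature. The work is charged to two fixed numbers per block, and each number is relevant for only logarithmically many scales.

\begin{thebibliography}{99}\small
\bibitem{ACR} G.~Agazzotti, A.~Chambolle, and C.~W. Royer. A network simplex framework for discrete unbalanced optimal transport. arXiv:2610.13847, 2026.
\bibitem{AMO} R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin. {\it Network Flows}. Prentice Hall, 1993.
\bibitem{ARSS} G.~Auricchio, F.~Rinaldi, S.~Salzo, and G.~Spisso. Transport less, solve faster: Exploiting sparsity in algorithm design for unbalanced optimal transport. arXiv:2611.10268, 2026.
\bibitem{Chan} T.~M. Chan. Geometric applications of a randomized optimization technique. {\it Discrete Comput. Geom.}, 22, 1999.
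\bibitem{Chapel} L.~Chapel, R.~Flamary, H.~Wu, C.~F\'evotte, and G.~Gasso. Unbalanced optimal transport through non-negative penalized linear regression. In {\it NeurIPS}, 2021.
\bibitem{Chen} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In {\it FOCS}, 2022.
\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. {\it Math. Comp.}, 87, 2018.
\bibitem{Cui} B.~Cui, H.~Li, and X.~Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.
\bibitem{EG} E.~Eisenberg and D.~Gale. Consensus of subjective probabilities: The pari-mutuel method. {\it Ann. Math. Statist.}, 30, 1959.
\bibitem{EVR} L.~El Ghaoui, V.~Viallon, and T.~Rabbani. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219, 2010.
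\bibitem{FGS} O.~Fercoq, A.~Gramfort, and J.~Salmon. Mind the duality gap: Safer rules for the Lasso. In {\it ICML}, 2015.
\bibitem{FT} M.~L. Fredman and R.~E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. {\it J. ACM}, 34, 1987.
\bibitem{HS} D.~S. Hochbaum and J.~G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. {\it J. ACM}, 37, 1990.
\bibitem{LMS} M.~Liero, A.~Mielke, and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. {\it Invent. Math.}, 211, 2018.
\bibitem{Minoux} M.~Minoux. Solving integer minimum cost flows with separable convex cost objective polynomially. {\it Math. Programming Stud.}, 26, 1986.
\bibitem{NFS} E.~Ndiaye, O.~Fercoq, and J.~Salmon. Screening rules and its complexity for active set identification. {\it J. Convex Anal.}, 28, 2021.
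\bibitem{Orlin93} J.~B. Orlin. A faster strongly polynomial minimum cost flow algorithm. {\it Oper. Res.}, 41, 1993.
\bibitem{Orlin10} J.~B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In {\it STOC}, 2010.
\bibitem{Rock} R.~T. Rockafellar. {\it Convex Analysis}. Princeton University Press, 1970.
\bibitem{Shmyrev} V.~I. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. {\it J. Appl. Ind. Math.}, 3, 2009.
\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. {\it J. Comput. System Sci.}, 26, 1983.
\bibitem{SFK} X.~Su, Z.~Fang, and H.~Kasai. Safe screening for unbalanced optimal transport. arXiv:2307.00247, 2023.
\bibitem{Vegh} L.~A. V\'egh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. {\it SIAM J. Comput.}, 45, 2016.
\end{thebibliography}

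\appendix

\section{Notations}
\subsection{The example of a single entry}

Take one row $u$ of mass $a$, one column $v$ of mass $b$, and an arc of cost $c$. The block $B=\{u,v\}$ with root $u$ has $d_u=0$ and $d_v=c$. Under the KL penalty, $S_B(x)=ae^x-be^{-c-x}$. Solving $S_B(x)=0$ gives the transported mass $\sqrt{abe^{-c}}$.

Under the $\ell_2$ penalty with $a=b=1$ and $c=2$, the objective is $t^2+1$. The entry vanishes although its arc is tight. Complete screening removes it, whereas a test that requires positive slack cannot.

\section{PROOFS}\label{app:proofs}

\subsection{Proofs of Lemma~\ref{lem:kkt} and Lemma~\ref{lem:sum}}

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
Since $\sum_v\theta_vz_v=\sum_{e=(u,v)}(\theta_u-\theta_v)t_e$, we have
\[
P(t)-D(\theta)=\sum_{e=(u,v)}(c_e+\theta_u-\theta_v)t_e+\sum_v\big[h_v(z_v)+h_v^*(\theta_v)-\theta_vz_v\big].
\]
Every term is non-negative, and all terms vanish exactly under the stated conditions. By Assumption A, joint optimality is equivalent to a zero gap.
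\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
For a valid block, $S_B(\hat\theta_B)\neq\emptyset$ by Lemma~\ref{lem:kkt}. If the domains of the summands of $G_B$ share an interior point, the sum rule is \cite[Theorem 23.8]{Rock}. Otherwise they meet in a single point $x_0$, at which all subdifferentials are nonempty by hypothesis. This point is the right end of some domain and the left end of some domain. One subdifferential is thus unbounded above and one is unbounded below, so $S_B(x_0)=\R=\partial G_B(x_0)$.

The subdifferential of a closed proper convex function on $\R$ has interval domain and range. The endpoints of the range are the asymptotic slopes of the function. These slopes add, and for $h_v^*$ they are the endpoints of $\dom h_v$.
\end{proof}

We record a consequence of monotonicity. If $s\in S_B(x)$, then
\begin{equation}\label{eq:mono}
\zeta>s\Rightarrow\pi_B(\zeta)\ge x,\qquad \zeta<s\Rightarrow\pi_B(\zeta)\le x,\qquad \pi_B(\zeta)=x\Rightarrow\zeta\in S_B(x).
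\end{equation}
This includes the values $\pm\Omega$. Taking $x=\hat\theta_B$ gives
\begin{equation}\label{eq:sign}
\begin{aligned}
\pi_B(\zeta)>\hat\theta_B&\Rightarrow\zeta\ge r_B,&\qquad \pi_B(\zeta)\le\hat\theta_B&\Rightarrow\zeta\le r_B,\\
\pi_B(\zeta)<\hat\theta_B&\Rightarrow\zeta\le\ell_B,&\pi_B(\zeta)\ge\hat\theta_B&\Rightarrow\zeta\ge\ell_B.
\end{aligned}
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:region} and Theorem~\ref{thm:merge}}

Both proofs use one cut inequality. Let $\hat z_B\in I_B$ be the net outflow of $B$ under $\hat t$, and put $q_B=\theta_B-\hat\theta_B$. For an arc $e$ from $B$ to $B'$,
\begin{equation}\label{eq:q}
q_{B'}-q_B=(\tilde c_e+\hat\theta_B-\hat\theta_{B'})-(\tilde c_e+\theta_B-\theta_{B'}).
\end{equation}
Thus $t_e>0$ implies $q_{B'}\ge q_B$, and $\hat t_e>0$ implies $q_{B'}\le q_B$. Let $X$ be a set of the form $\{B:q_B>\tau\}$ or $\{B:q_B\ge\tau\}$. No flow of $t$ leaves $X$, and no flow of $\hat t$ enters it. Since net outflows sum to zero,
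\begin{equation}\label{eq:cut}
0\le\sum_{e\text{ entering }X}t_e\ \le\ \sum_{B\in X}(\hat z_B-z_B)\ =\ \sum_{B\notin X}(z_B-\hat z_B).
\end{equation}
Next, the third condition of a balanced state and Eq.~\eqref{eq:sign} give
\begin{equation}\label{eq:band}
\begin{aligned}
q_B>0&\Rightarrow r_B\le z_B+\Delta/2,&\qquad q_B\le0&\Rightarrow r_B\ge z_B-\Delta/2,\\
q_B<0&\Rightarrow \ell_B\ge z_B-\Delta/2,& q_B\ge0&\Rightarrow \ell_B\le z_B+\Delta/2.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Take $X=\{B:q_B>0\}$. By Eq.~\eqref{eq:band},
\[
(r_B-z_B)^+\le\omega(z_B-r_B)\ \text{ for }B\in X,\qquad (z_B-r_B)^+\le\omega(z_B-r_B)\ \text{ for }B\notin X.
\]
The first of these gives the second inequality of Eq.~\eqref{eq:r}. From Eq.~\eqref{eq:cut} and $\hat z_B\le r_B$, we get $\sum_X(r_B-z_B)\ge0$. Hence
\[
\sum_B(z_B-r_B)^+\le\sum_{B\in X}(r_B-z_B)^++\sum_{B\notin X}(z_B-r_B)^+\le W^r.
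\]
For Eq.~\eqref{eq:l}, take $X=\{B:q_B\ge0\}$. Then Eq.~\eqref{eq:cut} gives $\sum_{B\notin X}(z_B-\ell_B)\ge0$, and the same argument applies with the second line of Eq.~\eqref{eq:band}.

There are at most $2N$ terms in $W$, each at most $\Delta/2$. If an endpoint $y$ contributes, then $|z_B-y|\le\Delta/2$. So $z_B$ is a multiple of $\Delta$ nearest to $y$. As $0$ is also a multiple, $|z_B-y|\le|y|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
Let $\hat\theta$ be any dual optimum. Suppose that an arc $e$ from $B$ to $B'$ has $t_e>0$ but is not tight for $\hat\theta$. Then $q_{B'}>q_B$ by Eq.~\eqref{eq:q}.

If $q_{B'}>0$, take $X=\{q\ge q_{B'}\}$. Every block in $X$ has $\hat z-z\le\Delta/2$ by Eq.~\eqref{eq:band}. Otherwise $q_B<0$, and we take $X=\{q>q_B\}$. Then every block outside $X$ has $z-\hat z\le\Delta/2$. In both cases $e$ enters $X$, so Eq.~\eqref{eq:cut} yields $t_e\le N\Delta/2$.

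A heavier arc therefore fixes the price difference of its two blocks at every dual optimum, which proves validity. The arcs in the last assertion have positive slack at $\hat\theta$, so they vanish by Lemma~\ref{lem:kkt}.
\end{proof}

A merging arc is tight for both $\theta$ and $\hat\theta$. Hence the parts of a merged block have the same value of $q$, and the second condition of a balanced state survives the merge.

\subsection{Proof of Theorem~\ref{thm:reb}}

\begin{proof}
Let $F_k$ be the cost of the auxiliary flow after $k$ augmentations. We use two standard properties of successive shortest paths \cite{AMO}: $F_k$ is the minimum cost of a flow of value $k$, and the increments $F_{k+1}-F_k$ are nondecreasing. They apply because $\theta^\circ$ certifies that the initial residual graph has no negative cycle.

{\it Step 1: every source--sink path contained in the auxiliary flow has negative cost.} Otherwise, removing that path would leave a flow of value $k-1$ and cost at most $F_k<F_{k-1}$. In particular, no block uses both a source arc and a sink arc, because $\pi_B$ is nondecreasing.

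{\it Step 2: termination.} Define $\psi_B$ on $\Delta\Z$ by $\psi_B(0)=0$ and $\psi_B(z+\Delta)-\psi_B(z)=\pi_B(z+\Delta/2)$. For flows with entries in $\Delta\Z$, let
\[
\Psi(t)=\sum_e\tilde c_e\frac{t_e}{\Delta}+\sum_B\psi_B(z_B)
=\sum_{e:B\to B'}(\tilde c_e+\hat\theta_B-\hat\theta_{B'})\frac{t_e}\Delta+\sum_B\Big(\psi_B(z_B)-\hat\theta_B\frac{z_B}\Delta\Big).
\]
By Step 1, $F_k$ is the change in $\Psi$. The arc coefficients on the right are non-negative. Each block term is a convex sequence, and by Eq.~\eqref{eq:mono} with $s=\hat z_B$ it has a minimizer $z_B'$. Thus $\Psi$ is a nondecreasing function of the non-negative integers
\[
t_e/\Delta,\qquad (z_B-z'_B)^+/\Delta,\qquad (z'_B-z_B)^+/\Delta.
\]
By Dickson's lemma, in any infinite sequence of non-negative integer vectors, some vector is coordinatewise at most a later one. So $\Psi$ cannot decrease strictly forever.

{\it Step 3: the output is balanced.} At termination, $F_k$ is minimal over all flow values. Every flow with entries in $\Delta\Z$ corresponds to an auxiliary flow whose cost is its change in $\Psi$. The output therefore minimizes $\Psi$. Sending a further $\Delta$ from $B$ to $B'\ne B$ cannot improve it, so
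\[
\pi_B(z_B+\Delta/2)+\delta_t(B,B')\ge\pi_{B'}(z_{B'}-\Delta/2).
\]
For $B=B'$ this holds by monotonicity. The prices in Eq.~\eqref{eq:prices} thus satisfy the third condition of a balanced state. The second condition is the triangle inequality on residual arcs.

{\it Step 4: counting.} Decompose the final auxiliary flow into $k$ unit paths and some cycles. Consider a path that starts with a source arc of cost $\pi$ at $B$ and ends with a sink arc of cost $-\pi'$ at $B'$. Its inner part lies in the initial residual graph, so it costs at least $\theta^\circ_{B'}-\theta^\circ_B$. By Step 1,
\[
\pi<\theta^\circ_B\qquad\text{or}\qquad\pi'>\theta^\circ_{B'}.
\]
We count the used source arcs of the first kind. Each has cost $\pi=\pi_B(\zeta)$, where $\zeta\in\Delta\Z+\Delta/2$ lies between $z^\circ_B$ and $z_B$. An interval of length $x$ with one end in $\Delta\Z$ contains at most $2x/\Delta$ such midpoints. By Eq.~\eqref{eq:sign}, there are three cases.
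\begin{itemize}
\item If $\pi<\hat\theta_B$, then $\zeta\le\ell_B$. Block $B$ has at most $2(\ell_B-z^\circ_B)^+/\Delta$ such arcs.
\item If $\pi>\hat\theta_B$, then $\zeta\ge r_B$. Block $B$ has at most $2(z_B-r_B)^+/\Delta$ such arcs.
\item If $\pi=\hat\theta_B$, then $\zeta\le r_B$ and $\theta^\circ_B>\hat\theta_B$. Such a block has at most $2(r_B-z^\circ_B)^+/\Delta$ such arcs.
\end{itemize}
For a merged block, $\ell_B$, $r_B$ and $z_B^\circ$ are the sums of the values of its parts, and the parts share the value of $\theta^\circ-\hat\theta$. The positive part is subadditive. We may therefore bound the first and third sums by applying Theorem~\ref{thm:region} to the old state, and the second by applying it to the new state. The total is at most
\[
\tfrac2\Delta\big(W^{\circ,\ell}+W^r+W^{\circ,r}\big)=\tfrac2\Delta(W^\circ+W^r).
\]
For used sink arcs with $\pi'>\theta^\circ_B$, the corresponding lengths are $(z_B^\circ-r_B)^+$, $(\ell_B-z_B)^+$, and, when $\theta_B^\circ<\hat\theta_B$, $(z_B^\circ-\ell_B)^+$. These give at most $\frac2\Delta(W^\circ+W^\ell)$ arcs. Adding the two bounds proves Eq.~\eqref{eq:count}.
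\end{proof}

\subsection{Proof of Theorem~\ref{thm:jump}}

\begin{proof}
{\it Part 1.} If $\Delta/2>\rho$, then $\Delta/2$ is profitable for no pair. As in Step 3 above, Eq.~\eqref{eq:prices} makes the zero flow $\Delta$-balanced. Theorem~\ref{thm:region} gives $E\le N\Delta$, and hence $E\le2N\rho$.

Conversely, $\rho_0\le E$ because $I_B$ lies in the range of $S_B$. If $\zeta>E$, every $I_B$ meets $(-\zeta,\zeta)$. By Eq.~\eqref{eq:mono},
\[
\pi_B(\zeta)+\delta(B,B')\ge\hat\theta_B+\delta(B,B')\ge\hat\theta_{B'}\ge\pi_{B'}(-\zeta).
\]
So $\zeta$ is not profitable, and $\rho\le E$.

{\it Part 2.} Fix a pair and write $\delta=\delta(B,B')$. One oracle call on $B\cup B'$ solves
\begin{equation}\label{eq:pair}
0\in S_B(x)+S_{B'}(x+\delta).
\end{equation}
Suppose that it has a solution $x$. Let $J=S_B(x)\cap(-S_{B'}(x+\delta))$ and $\gamma=\inf J$. By Eq.~\eqref{eq:mono}, no $\zeta>\gamma$ is profitable. If $0<\zeta<\gamma$, then $\pi_B(\zeta)\le x$ and $\pi_{B'}(-\zeta)\ge x+\delta$. Equality in both would put $\zeta$ in $J$, so $\zeta$ is profitable. Thus $\rho_{BB'}=\gamma^+$.

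It remains to show that Eq.~\eqref{eq:pair} has a solution whenever $\rho_{BB'}>\rho_0$, since other pairs may be ignored. Take a profitable $\zeta>\rho_0$. Both ranges meet $(-\zeta,\zeta)$, so $\pi_B(\zeta)\ne-\Omega$ and $\pi_{B'}(-\zeta)\ne\Omega$. Profitability then forces both prices to be real. Put
\[
x_1=\pi_B(\zeta)\ <\ x_2=\pi_{B'}(-\zeta)-\delta.
\]
The domain of $S_B$ contains $x_1$ and $\hat\theta_B$. The domain of $S_{B'}(\cdot+\delta)$ contains $x_2>x_1$ and $\hat\theta_{B'}-\delta\le\hat\theta_B$. Neither interval lies strictly to one side of the other, so they meet. By Lemma~\ref{lem:sum}, the right side of Eq.~\eqref{eq:pair} is the subdifferential of the closed proper convex function
\[
\big[G_B(x)-\zeta x\big]+\big[G_{B'}(x+\delta)+\zeta x\big].
\]
The two brackets are minimized at $x_1$ and $x_2$, respectively. Their sum therefore attains its minimum in $[x_1,x_2]$, and a minimizer solves Eq.~\eqref{eq:pair}.

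The cost over all pairs is $O(\sum_{B,B'}(|B|+|B'|))=O(N^2)$. Lemma~\ref{lem:sum} gives $\rho_0$ in $O(N)$ operations.

{\it Part 3.} For $\zeta\ge\rho_0$, let $p_B$ and $p'_B$ be the limits of $\pi_B(\zeta')$ and $\pi_B(-\zeta')$ as $\zeta'\downarrow\zeta$, reading $\pm\Omega$ as $\pm\infty$. They are one-sided derivatives of $G_B^*$. So $p_B$ is the upper end of the oracle's interval at $\zeta$, and $p'_B$ is the lower end of its interval at $-\zeta$. If an interval is empty, the limit is $+\infty$ above the range and $-\infty$ below it. Profitable values above $\rho_0$ have real prices, so
\[
\rho_{BB'}>\zeta\quad\Longleftrightarrow\quad p_B+\delta(B,B')<p'_{B'}.
\]
Put $\tau_{B'}=\max_B\rho_{BB'}$. One multi-source Dijkstra search finds all $B'$ with $\tau_{B'}>\zeta$. Labels equal to $-\infty$ are propagated by reachability.

We now use the standard random search for a maximum (see \cite{Chan}). Start with $\zeta=\rho_0$. While some $\tau_{B'}$ exceeds $\zeta$, choose such a $B'$ uniformly and raise $\zeta$ to $\tau_{B'}$. Each round removes at least half of the candidates in expectation, so the expected number of rounds is $O(\log N)$.

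To find $\tau_{B'}$, compute all distances to $B'$ by one more search, and apply the same random procedure to the blocks $B$. Each inner round needs one set of tests and one instance of Eq.~\eqref{eq:pair}, at total cost $O(N)$. With Fibonacci heaps \cite{FT}, an outer round thus costs $O(M+N\log N)$ in expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
{\it Reference states.} Assign a reference state to each phase. If the scale was halved, it is the output of the previous rebalancing, at scale $2\Delta$. Otherwise $\Delta=\rho$, and it is the zero flow at scale $3\Delta$ given by Theorem~\ref{thm:jump}. In both cases Theorem~\ref{thm:reb} applies, with $W^\circ\le3N\Delta$. A phase therefore has at most $14N$ augmentations. Theorem~\ref{thm:merge} keeps the partition valid.

At the start of a phase, every arc of the block graph carries at most $N\Delta$. Hence the output satisfies
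\begin{equation}\label{eq:small}
|z_B|\le(M+14)N\Delta.
\end{equation}
At most $2N-1$ blocks ever occur. Let $\mathcal Y$ be the list of their finite nonzero endpoints $\ell_B,r_B$, so that $|\mathcal Y|\le4N$. By Theorem~\ref{thm:region} and Eq.~\eqref{eq:small}, an endpoint $y$ contributes to the radius of an output or reference state of scale $\sigma$ only if $\sigma\ge|y|/N^{O(1)}$.

{\it Number of augmentations.} By Eq.~\eqref{eq:count}, the total is at most a constant times the sum of $W/\sigma$ over all output and reference states. The scale drops by a factor of at least two in each phase, so each dyadic range contains $O(1)$ of these scales. The total contribution of one endpoint is at most
\[
\sum_{\sigma\ge|y|/N^{O(1)}}\min\Big(\frac12,\frac{|y|}\sigma\Big)=O(\log N).
\]
There are therefore $O(N\log N)$ augmentations.

{\it Number of phases.} We show that the scale of every phase is within a factor $N^{O(1)}$ of $|y|$ for some $y\in\mathcal Y$.
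\begin{itemize}
\item Suppose that the phase starts with zero flow. Then $\Delta\le\rho\le E$ by Theorem~\ref{thm:jump}. Theorem~\ref{thm:region} and subadditivity under merging give $E\le W^\circ\le3N\Delta$. Finally, $E>0$ is the absolute value of an endpoint.
\item Suppose that the phase has an augmentation. Then $4W^\circ+2W\ge\Delta$, so some endpoint $y$ contributes at least $\Delta/(12N)$ to one of the two radii. Thus $\Delta/(12N)\le|y|\le N^{O(1)}\Delta$.
\item Otherwise the phase starts with some $t_e>0$. This value is a multiple of the scale $\Delta'$ of the latest phase with an augmentation. Hence $\Delta\le\Delta'\le t_e\le N\Delta$, and the previous case applies to $\Delta'$.
\end{itemize}
Since the scales decrease geometrically, the loop ends after $O(N\log N)$ phases.

{\it Output.} When $\rho=0$, Theorem~\ref{thm:jump} gives $0\in I_B$ for all $B$. So $\hat\theta$ solves the system of difference constraints and interval bounds posed after the loop, and Bellman--Ford finds a real solution $\theta$. Constraints inside blocks hold because $\theta$ has the same offsets as $\hat\theta$. Each $\theta_B$ minimizes $G_B$, so $D(\theta)\ge D(\hat\theta)$. Thus $\theta$ is a dual optimum.

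By Lemma~\ref{lem:kkt}, the optimal flows are exactly the flows on tight arcs with $z_v\in S_v(\theta_v)$. Add one node, joined to each $v$ by an arc whose flow must lie in $S_v(\theta_v)$. The optimal flows become the feasible circulations of this network. One maximum flow computation finds such a circulation in $O(N(M+N)\log N)$ operations \cite{ST}.

Any other feasible circulation differs from it by residual cycles. A tight arc with zero flow is therefore used by some optimum if and only if its ends lie in the same strongly connected component of the residual network. This completes the screening.

{\it Operations.} Each augmentation needs one multi-source Dijkstra search on the block graph. Its labels provide non-negative reduced costs for the next search. Each phase needs $O(1)$ further searches. The oracle costs $O(N)$ per augmentation and per phase. This work totals $O(N\log N\,(M+N\log N))$, which also covers merging, initialization and output.

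The number $\rho$ is computed for at most $N$ partitions. Part 3 of Theorem~\ref{thm:jump} then gives the randomized bound. For the deterministic bound, compute all distances in the original graph once. When two blocks merge along $e=(u,v)$, insert the arc $(v,u)$ with cost $-c_e$ and update the distances in $O(N^2)$ operations. The prices $\hat\theta$ remain feasible, so no negative cycle arises. The distances between roots are the values $\delta(B,B')$. Part 2 of Theorem~\ref{thm:jump} now gives an additional cost of $O(N^3)$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:uot} and Corollary~\ref{cor:fisher}}

\begin{proof}
{\it Assumption A and the oracle.} The TV and $\ell_2$ problems are feasible linear and convex quadratic programs that are bounded below, so Assumption A holds. Their oracles follow from Table~\ref{tab:2}. For TV, one first intersects the intervals $|x+d_v|\le1$.

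For KL, delete the rows and columns with no positive kernel entry. The remaining objective is coercive. Some plan has all marginals positive, hence interior to the penalty domains. Fenchel duality gives Assumption A, and Eq.~\eqref{eq:kl} is solved with at most one square root. The resulting supplies $a_u\xi$ and $-b_v/\xi$ at a node with exponentiated price $\xi$ need no logarithm.

For a Fisher market, use Shmyrev's formulation \cite{Shmyrev}. Each positive utility gives an arc of cost $-\log U_{uv}$, buyer $u$ has fixed outflow $a_u$, and good $v$ has $h_v(-w)=w\log w-w$ for $w\ge0$. Then $S_v(x)=-e^{-x}$. With $w_v=e^{-\theta_v}$, the conditions of Lemma~\ref{lem:kkt} say that all budgets are spent, good $v$ receives the money $w_v$, and
\[
U_{uv}/w_v\le e^{\theta_u},\qquad\text{with equality if }t_{uv}>0.
\]
These are the equilibrium conditions. An equilibrium with positive prices exists \cite{EG}, and it makes the gap in the proof of Lemma~\ref{lem:kkt} vanish. This gives Assumption A. Eq.~\eqref{eq:scalar} is linear in $e^{-x}$, so storing exponentials makes the whole algorithm rational.

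{\it Size of the numbers.} Consider rational input for $\ell_2$, TV or a Fisher market. Every offset and distance is a signed sum of $O(N)$ input costs. In the exponential representation it is a product of $O(N)$ utilities and their inverses. Each $\rho$ is obtained from these numbers and the masses by one of the explicit formulas above, so it has polynomial size.

Every scale equals $\rho/2^j$ for such a $\rho$ and some $j=O(N\log N)$. Flows and queried midpoints are integer multiples of $\Delta/2$ with coefficients at most $N^{O(1)}$. The real part of each Dijkstra label is one queried price combined with the cost of a path, so sizes do not accumulate between phases. The final maximum flow only adds and subtracts rationals of polynomial size. All numbers therefore have polynomial size, and Theorem~\ref{thm:main} gives both corollaries.
\end{proof}

\section{Discussion and Perspectives}

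\subsection{Sparsity and Other Screening Rules}

The randomized bound is nearly proportional to $NM$ when $M\ge N$. Entries removed beforehand by the tests of \cite{SFK,ARSS} reduce $M$, while preserving Assumption A and the optimal plans. Those tests can thus serve as a cheap first stage, with {\bf Algorithm~\ref{alg:main}} finishing the screening.

\subsection{Limitations and Shortcomings}

The results are worst-case operation counts, and we report no experiments. For general penalties the oracle is assumed exact, and the effect of approximate roots is not analyzed. The KL result is stated in real arithmetic with square roots and takes the Gibbs kernel as input, so it is not a bit-complexity bound for rational costs. The screening rule is driven by its own solver and is not a plug-in for FISTA or majorization-minimization. Non-separable penalties and entropic or quadratic regularization of the plan are not covered, because a block is then no longer governed by a single scalar equation.

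\end{document}
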